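# Active Ranking of Experts without Monotonicity, with Sharp Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ranking of $n$ experts from noisy, actively chosen evaluations on $d$ tasks. Saad, Verzelen and Carpentier determined the query complexity up to poly-logarithmic factors, assuming that the better of two experts is at least as good on every task. We remove this assumption and also lower their bounds. For two arbitrary experts with gap vector $x$, we identify the order of the nearest monotone matrix. With $H=d/(\|x_+\|_2-\|x_-\|_2)^2$, the minimax number of queries at confidence $1-\delta$ is, up to numerical constants,
$$H\log(1/\delta)\,\log\Big(2+\gamma^2\min\Big\{H,\frac d{\log(1/\delta)}\Big\}\Big),$$
where $\gamma\in(0,1]$ equals one exactly on monotone instances. Adapting to $H$ and $\gamma$ costs only an iterated logarithm. For $n$ experts, we recover the ranking whenever the pairwise orders are transitive, and the best expert whenever one exists.

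## 1 Introduction

Suppose that $n$ experts must be ranked from their performances on $d$ tasks, as in crowdsourcing or in the benchmarking of models. In each round, the learner selects an expert $i$ and a task $j$, and observes a noisy version of the mean performance $M_{ij}$. It must return the ranking with probability at least $1-\delta$, after few queries.

Saad, Verzelen and Carpentier [1] studied this problem when $M$ is *monotone*, meaning that any two rows are ordered coordinatewise. They showed that comparing two experts takes $H\log(1/\delta)$ queries up to poly-logarithmic factors, where $H=d/\|M_1-M_2\|_2^2$. This can be $d$ times smaller than the cost of comparing average scores. They asked whether monotonicity can be relaxed, and whether the logarithmic gaps can be narrowed.

One task on which the weaker expert does slightly better is enough to break monotonicity. We therefore allow arbitrary rows, and order each pair as the nearest monotone pair of rows is ordered. The quantity $H$ extends naturally to this setting. The table lists the factors that multiply the leading terms $H$, $\sum_iH_i$ and $\sum_iG_i$ (defined in Sections 4 and 5; a star denotes a maximum). On monotone matrices, our leading terms agree with those of [1] up to a factor two.

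| Problem | [1], monotone matrices | This paper, without monotonicity |
|---|---|---|
| Two experts | $\log^2d\,\log H\,\log\log(H\vee d)\log\frac1\delta$ | $\log(2+H\wedge d)\log\frac{\log H}\delta$ |
| Ranking | $\log n\log^2d\,\log H^*\log(n\log(H^*\vee d))\log\frac1\delta$ | $\log(2+H^*\wedge d)\log\frac{n\log H^*}\delta$ |
| Best expert | $\log^2d\,\log^2G^*\log(n\log d)\log\frac1\delta$ | $\log(2d)\,(\log n\log\frac1\delta+\log\log G^*)$ |

Our contributions are organized as follows. Section 4 treats two experts and proves a finer bound than the one in the table. Its main tool is an estimator of $\|x_+\|_2$ built from pairs of random walks. Section 5 treats ranking and best expert identification. Section 6 gives lower bounds. For two experts, they match the upper bound up to constants, jointly in all parameters and also within the monotone model. For ranking, they show that the product $\log d\cdot\log(n/\delta)$ is needed when $d\ge\log^2(n/\delta)$. The proofs are in the appendix.

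## 2 Problem formulation and notation

A query of $(i,j)\in[n]\times[d]$ returns a fresh sample from a distribution $\nu_{ij}$ with mean $M_{ij}$. The learner may randomize, and $N$ denotes its total number of queries. The following assumption holds throughout.

**Assumption 1.** $M\in[0,1]^{n\times d}$, and each $\nu_{ij}$ is $1$-sub-Gaussian around its mean.

Write $\|\cdot\|$ for the Euclidean norm, and $x_+,x_-$ for the positive and negative parts of $x\in\mathbb R^d$. Define
$$g(x)=\|x_+\|-\|x_-\|,\qquad \gamma(x)=\frac{|g(x)|}{\|x_+\|\vee\|x_-\|}.$$
For $x=M_i-M_k$, we say that $i$ is *better* than $k$, written $i\succ k$, if $g(x)>0$. We set $H_{ik}=d/g(x)^2\ge1$.

The Frobenius distance from $(M_i,M_k)$ to the pairs of rows in which $i$ dominates $k$ is $\|x_-\|/\sqrt2$. Thus $\succ$ is the order of the nearest monotone pair. For distinct ordered rows, $\gamma(x)=1$ and $H_{ik}=d/\|x\|^2$, as in [1].

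We consider two objectives, each under the sole condition that its answer exists.

- **Ranking identification (R).** There is a permutation $\pi$ with $\pi(i)\succ\pi(k)$ for all $i<k$. The learner must return $\pi$.
- **Best expert identification (B).** Some $i^*$ satisfies $i^*\succ k$ for all $k\ne i^*$. The learner must return $i^*$.

An algorithm is *$\delta$-accurate* on a class if, on each instance of the class, it stops with the right answer with probability at least $1-\delta$.

**Notation.** The letters $C,c$ denote positive numerical constants that may change between occurrences. We put
$$\Phi(H,\gamma,\lambda)=H\lambda\log\big(2+\gamma^2\min\{H,d/\lambda\}\big),\qquad \epsilon_r=2^{-r}\sqrt d .$$
The function $\Phi$ is nondecreasing in each argument. Multiplying an argument by a constant changes $\Phi$ by at most a constant factor.

## 3 Related work

**Ranking and detection with many tasks.** The closest work is [1], whose model comes from statistical seriation [2]. Its algorithm guesses a sparsity and a magnitude, then runs median elimination over the tasks. Graf, Thuot and Verzelen [3] use sequential halving for a related clustering problem, also up to poly-logarithmic factors. Both search for tasks with large gaps. In our setting such a task may favor the worse expert, so the energy of each sign has to be measured. The lower bounds of [1], like those of Castro [4] for sparse detection, do not contain our extra logarithm.

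**Almost dominance.** Comparing the $L_2$ norms of the positive and negative parts of a difference is the idea behind the violation ratio of [5], which is used for model comparison in [6]. There it is applied to quantile functions, with passive sampling.

**Noisy comparisons.** Our reduction from ranking to comparisons uses the noisy binary search of [7] and the iterated insertion of [8]. Problem (B) asks for a Condorcet winner; see [9, 10] for dueling bandits. Our knockout divides its budget equally among rounds, as in [11].

**Estimation of functionals.** Lee and Valiant [12] estimate a proportion of positive coins with early-stopped walks, when a known gap separates the two kinds of coins. They also reduce lower bounds to a single coin, as we do. The expectation identity for our walks is due to Kac [13]. Our bias correction is an antithetic multilevel scheme, a standard tool for nested expectations [14]; see also [15, 16]. Maiti, Xu and Jamieson [17] estimate a Euclidean norm with $O(d\epsilon^{-2}\log(1/\delta))$ general linear measurements, whereas we observe only coordinates. To our knowledge, the product-of-walks estimator and the information bound of Lemma D.1 are new.

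## 4 Comparing two experts ($n=2$)

Let $x=M_1-M_2$. We estimate $\|x_+\|$ and $\|x_-\|$ separately.

A $\pm1$ walk with drift $y$ stays positive forever with probability $y_+$. Two independent such walks both do so with probability $y_+^2$, which is the quantity we need to sum over the tasks. Without drift, a pair survives $u$ steps with probability of order $1/u$. Each doubling of the lengths then has the same cost, so all magnitudes of the gaps are explored together.

For general noise, we replace the survival indicator by the running minimum. Given a block size $b$, a *step* on task $j$ uses $2b$ fresh queries and an independent uniform sign $\varsigma$:
$$\xi=\frac1{\sqrt b}\sum_{v=1}^b\big(X_{1j}^{(v)}-X_{2j}^{(v)}\big)+3\varsigma .$$
For a walk $S_s=\xi_1+\dots+\xi_s$, let $R_u=(\min_{1\le s\le u}S_s)_+$.

Stopping the walks early creates a bias, which we correct with the following variable. Pick one of the selected tasks uniformly at random, take four independent averages $A_1,\dots,A_4$ of $u$ steps on it, and set
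$$D_u=\tfrac14\big[(A_1)_++(A_2)_+-(A_1+A_2)_+\big]\big[(A_3)_++(A_4)_++(A_3+A_4)_+\big].$$

**Algorithm 1: `Positive-norm`$(\delta,\epsilon)$.** The numerical constants $c_0,c_1,c_2$ are fixed in Appendix A.

1. Set $\lambda=\log(c_1/\delta)$, $B=\lceil c_2\lambda d/\epsilon^2\rceil$, $m=B\wedge d$ and $b=\lceil B/d\rceil$. Let $t$ be the largest power of two not exceeding $1\vee(m/\lambda)$.
2. If $m=d$, let $j_1,\dots,j_m$ list all the tasks. Otherwise draw them independently and uniformly. For each $l\le m$, start two independent walks on $j_l$ and declare $l$ alive.
3. For $u=1,2,4,\dots$:
   - Extend the walks of each live index to length $u$, and kill the indices with $R_{l,u}R'_{l,u}=0$.
   - Let $K_u$ be the number of live indices, and $V_u$ the sum of $R_{l,u}R'_{l,u}$ over them.
   - If $V_u+K_u>c_0m/u$ or $u=t$, set $\tau=u$ and leave the loop.
4. For each power of two $u$ with $\tau\le u<t$, let $\bar D_u$ be the average of $n_u=\lceil m\tau^{1/2}u^{-3/2}\rceil$ fresh copies of $D_u$.
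5. Set $\hat F=V_\tau-m\sum_u\bar D_u$, and return $(d\hat F_+/(mb))^{1/2}$.

**Algorithm 2: `Try-compare`$(\delta,\epsilon)$.** Run `Positive-norm`$(\delta/2,\epsilon/4)$ twice, the second time with the experts exchanged. Let $\hat g$ be the first output minus the second. Return $1$ if $\hat g>\epsilon/2$, return $2$ if $\hat g<-\epsilon/2$, and return `null` otherwise.

**Algorithm 3: `Compare`$(\delta,\epsilon)$.** For $r=0,1,\dots$, run `Try-compare`$(\delta/(2(r+1)^2),\epsilon_r)$. Return its output as soon as this output is not `null` or $\epsilon_r\le\epsilon$.

**Proposition 4.1.** Let $\delta\in(0,1)$ and $\epsilon\in(0,\sqrt d]$. Algorithm 1 always satisfies $N\le C\,\Phi(d/\epsilon^2,1,\log(e/\delta))$. With probability at least $1-\delta$, its output is within $\epsilon$ of $\|x_+\|$ and
$$N\le C\,\Phi\Big(\frac d{\epsilon^2},\frac\epsilon{\epsilon+\|x_+\|},\log\frac e\delta\Big).$$

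Let $a=\|x_+\|\wedge\|x_-\|$. It follows that Algorithm 2 obeys the same deterministic bound. Moreover, with probability at least $1-\delta$ it *succeeds*, in the following sense:

- it returns `null` or the better expert;
- it returns the better expert if $|g(x)|>\epsilon$;
- it makes at most $C\,\Phi(d/\epsilon^2,\epsilon/(\epsilon+a),\log(e/\delta))$ queries.

**Theorem 4.2.** Let $M$ be any $2\times d$ matrix satisfying Assumption 1. Let $\delta\in(0,1)$ and $\epsilon\in[0,\sqrt d]$, with $g_\epsilon:=|g(x)|\vee\epsilon>0$. Set
$$H_\epsilon=\frac d{g_\epsilon^2},\qquad\gamma_\epsilon=\frac{g_\epsilon}{g_\epsilon+a},\qquad\lambda=\log\frac{e\log(eH_\epsilon)}\delta .$$
With probability at least $1-\delta$, Algorithm 3 returns `null` or the better expert, returns the better expert if $|g(x)|>\epsilon$, and satisfies
$$N\le C\,H_\epsilon\,\lambda\,\log\big(2+\gamma_\epsilon^2\min\{H_\epsilon,d/\lambda\}\big).$$

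For $\epsilon=0$ we have $H_\epsilon=H:=H_{12}$ and $\gamma_\epsilon=\gamma(x)$. The theorem contains Theorem 4.1 of [1], and saves a factor of at least order $\log d\log H$ there. The last logarithm disappears once $\log(1/\delta)\ge\gamma(x)^2d$. Some iterated logarithm is unavoidable when $H$ is unknown, even for $d=1$ [18].

## 5 Ranking estimation (general $n$)

### 5.1 Ranking identification

We insert the experts one at a time. A cheap search proposes a position, and two reliable comparisons check it.

**Algorithm 4: `Active-ranking`$(\delta)$.** Start with the list $(1)$. For each $i=2,\dots,n$, repeat the following for $r=0,1,\dots$ until $i$ is inserted.

1. Obtain a position from `Noisy-search`$(i,\epsilon_r)$, described in Appendix B.
2. Compare $i$ with each neighbor of that position using `Try-compare`$(\delta/(8n(r+1)^2),\epsilon_r)$. Insert $i$ if all answers confirm the position.

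**Theorem 5.1.** Consider problem (R), and let $H_i=\max_{k\ne i}H_{ik}$. With probability at least $1-\delta$, Algorithm 4 returns $\pi$ and
$$N\le C\sum_{i=1}^nH_i\,\log(2+H_i\wedge d)\,\log\frac{n\log(eH_i)}\delta .$$

If $M$ is monotone, the maximum defining $H_i$ is attained at a neighbor of $i$ in the ranking. Then $\sum_iH_i\le2\sum_{i<n}d/\|M_{\pi(i)}-M_{\pi(i+1)}\|^2$, so this result strengthens Theorem 5.1 of [1].

### 5.2 Best expert identification

The other experts may now be tied or form cycles, and the cost should not depend on comparisons among them.

**Algorithm 5: `Best-expert`$(\delta)$.** For $r=1,2,\dots$:

1. Run `Knockout`$(2^r)$, described in Appendix C, $\lceil8\log(2/\delta)\rceil$ times. Let $k$ be a most frequent winner.
2. Compare $k$ with each other expert using `Compare`$(\delta/(4nr^2),0)$. Interrupt this step if it would exceed $n2^r\log(2d)\log(nr/\delta)$ queries. Return $k$ if it wins all $n-1$ comparisons.

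**Theorem 5.2.** Consider problem (B), and let $G_k=H_{i^*k}$ and $G^*=\max_{k\ne i^*}G_k$. With probability at least $1-\delta$, Algorithm 5 returns $i^*$ and
$$N\le C\log(2d)\Big(\log n\,\log\frac2\delta+\log\log(eG^*)\Big)\sum_{k\ne i^*}G_k .$$

### 5.3 Discussion

**Size of the tolerated violations.** Let $M^0$ be monotone with distinct rows, and suppose that $\|M_i-M_i^0\|\le\rho\min_{k\ne i}\|M_i^0-M_k^0\|$ for all $i$. Since
$$|g(x)-g(x')|\le\|x_+-x'_+\|+\|x_--x'_-\|\le\sqrt2\,\|x-x'\|,$$
we have $g(M_i-M_k)\ge(1-2\sqrt2\rho)\|M_i^0-M_k^0\|$ whenever $M_i^0\ge M_k^0$. For every fixed $\rho<1/(2\sqrt2)$, Algorithm 4 therefore recovers the ranking of $M^0$, and its bound grows only by a constant factor.

This radius is optimal. The matrix with rows $(\frac34,\frac14),(\frac14,\frac34)$ meets the condition with $\rho=1/(2\sqrt2)$ for two monotone matrices with opposite rankings. Their rows are $(1,\frac12),(0,\frac12)$ and $(\frac12,0),(\frac12,1)$.

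**When no ranking is known to exist.** If there are no ties, running `Compare`$(\delta/n^2,0)$ on all pairs recovers the entire relation $\succ$, cycles included. With probability at least $1-\delta$, this takes at most $C\log(2d)\log(n\log(eH^*)/\delta)\sum_{i<k}H_{ik}$ queries.

Even this procedure improves on the bound of [1]. For a sorted monotone matrix, $H_{ik}^{-1}\ge\sum_{l=i}^{k-1}H_{l,l+1}^{-1}$, hence $H_{ik}\le(k-i)^{-2}\sum_{l=i}^{k-1}H_{l,l+1}$. Summing gives $\sum_{i<k}H_{ik}\le(1+\log n)\sum_lH_{l,l+1}$.

## 6 Lower bounds

All instances in this section have $\nu_{ij}=\mathcal N(M_{ij},1)$. The algorithms may know the parameters of the class.

### 6.1 The case of two experts ($n=2$)

Let $\mathbb D_{H,\gamma}$ be the class of instances with $H_{12}\le H$ and $\gamma(M_1-M_2)\le\gamma$. It is empty if $\gamma^2H<1$. Let $\mathbb D_H^{\rm mon}$ be the class of monotone instances with $H_{12}\le H$.

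**Theorem 6.1.** Let $d\ge2$, $\delta\le1/100$, $\gamma\in(0,1]$ and $\gamma^2H\ge192$.

(i) Every algorithm that is $\delta$-accurate on $\mathbb D_{H,\gamma}$ satisfies, on some instance of that class,
$$\mathbb P\big(N>c\,\Phi(H,\gamma,\log(1/\delta))\big)>1/4 .$$

(ii) Every algorithm that is $\delta$-accurate on $\mathbb D_H^{\rm mon}$ satisfies, on some instance of that class,
$$\mathbb P\big(N>c\,\Phi(H,1,\log(1/\delta))\big)>\delta .$$

A single call to `Try-compare`$(\delta,\frac12\sqrt{d/H})$ attains both bounds. The minimax $(1-\delta)$-quantile of $N$ is therefore of order $\Phi(H,\gamma,\log(1/\delta))$ on $\mathbb D_{H,\gamma}$, and of order $\Phi(H,1,\log(1/\delta))$ on $\mathbb D_H^{\rm mon}$. This quantile is the performance measure of [1]. Under it, assuming monotonicity saves at most a constant factor.

### 6.2 The general case (any $n$)

**Theorem 6.2.** Let $n,d\ge2$, $\delta\le1/100$ and $H\ge48n^2d$. Every algorithm that is $\delta$-accurate for (R) on the instances with $\max_iH_i\le H$ satisfies, on one of them,
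$$\mathbb P\Big(N>c\,nH\log\frac n\delta\,\log\Big(2+\frac d{\log(n/\delta)}\Big)\Big)>\frac14 .$$

On this class, Theorem 5.1 is thus optimal up to a constant when $d\ge\log^2(n/\delta)$ and $\log H\le n/\delta$.

## 7 Conclusion

The $L_2$ rates for active ranking do not require monotonicity, and for two experts the minimax rate is now determined up to constants. Three questions remain open. Our ranking bounds can differ by a factor $\log\log(n/\delta)$ when $d<\log^2(n/\delta)$. We do not claim that the logarithms in Theorem 5.2 are optimal. Finally, our lower bounds are minimax, and particular gap vectors may be easier.

## A Proofs of Proposition 4.1 and Theorem 4.2

Part 1 studies one walk. Part 2 analyzes $\hat F$ with the selected tasks fixed. Part 3 concludes. The term $(v,\beta)$-concentrated is defined in Appendix E.

### Part 1

A step on task $j$ has mean $y=\sqrt b\,x_j$ and satisfies
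$$\mathbb Ee^{\theta(\xi-y)}\le e^{11\theta^2/2}\quad(\theta\in\mathbb R),\qquad\mathbb P(\xi-y\ge1)\ge\tfrac14.\tag{1}$$
For the second bound, the first term of $\xi$ has variance at most $2$. It therefore lies within $2$ of $y$ with probability at least $1/2$, independently of $\varsigma$.

**Lemma A.1.** Consider a walk with i.i.d. steps of mean $y$ satisfying (1), and let $q_u=\mathbb ER_u$. For all $z\ge0$:

(a) $q_u=\mathbb E(S_u/u)_+$, and $y_+^2\le q_u^2\le y_+^2+11/u$.

(b) If $y\le1$, then $\mathbb P(R_u>z)\le C(y_++u^{-1/2})e^{-cz^2}$.

(c) $\mathbb P(|R_u-y_+|>z)\le4e^{-z^2/22}$.

*Proof.* (a) We recall the argument for Kac's identity [13]. Let $\bar S_u=\max_{0\le s\le u}S_s$, with $S_0=0$. By time reversal, $\bar S_u-\bar S_{u-1}=(\min_{0\le s<u}(S_u-S_s))_+$ has the law of $R_u$. It vanishes if $S_u\le0$. If $S_u>0$, then $\bar S_u=\xi_1+\bar S'_{u-1}$, where $S'$ is the walk with steps $\xi_2,\dots,\xi_u$. By exchangeability, $(\bar S'_{u-1},S_u)$ and $(\bar S_{u-1},S_u)$ have the same law. Hence $q_u=\mathbb E[\xi_1;S_u>0]=\mathbb E(S_u/u)_+$. Jensen's inequality then gives $y_+^2\le q_u^2\le\mathbb E(S_u/u)_+^2\le y_+^2+11/u$.

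(b) Adding a positive constant to the steps can only increase $R_u$, so we may assume $y\in[0,1]$. For an integer $k\ge1$, let $\phi(k)=\mathbb P(S_s>-k\text{ for all }s<u)$. If the first $k+1$ steps are all at least $1$, and the next $u-1$ steps have partial sums above $-k$, then $R_u\ge1$. Thus $4^{-k-1}\phi(k)\le\mathbb P(R_u\ge1)\le q_u$. Conditioning on $\xi_1$ gives
$$\mathbb P(R_u>z)\le\mathbb E\big[\phi(\lceil\xi_1\rceil);\xi_1>z\big]\le q_u\,\mathbb E\big[4^{\xi_1+2};\xi_1>z\big]\le Cq_ue^{-cz^2},$$
by Cauchy–Schwarz and (1). Now apply (a).

(c) We have $(\inf_{s\ge1}S_s/s)_+\le R_u\le(S_1)_+$. Hence $|R_u-y_+|\le\sup_{s\ge1}|S_s/s-y|$. This exceeds $z$ with probability at most $1\wedge\sum_s2e^{-sz^2/22}\le4e^{-z^2/22}$. ∎

### Part 2

Condition on $j_1,\dots,j_m$. Put $y_l=\sqrt b\,x_{j_l}$ and $F=\sum_l(y_l)_+^2$. For the analysis, extend all walks indefinitely. Since $R_u$ is nonincreasing in $u$, we have $V_u=\sum_{l\le m}R_{l,u}R'_{l,u}$, and $K_u$ counts the nonzero terms. These formulas define $V_u$ and $K_u$ for every $u$. By Lemma A.1(a), $f(u):=\mathbb EV_u$ satisfies
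$$F\le f(u)\le F+11m/u.\tag{2}$$

**Lemma A.2.** For fixed $u$ and $z>0$, with probability at least $1-4e^{-z}$,
$$|V_u-f(u)|\le C\big(\sqrt{(F+m/u)z}+z\big),\qquad K_u\le C(F+m/u+z).$$

*Proof.* By Lemma E.1, the first claim follows if each product $Y=R_uR_u'$ is $(C(y_+^2+1/u),C)$-concentrated.

Suppose $y\le1$. Since $Y\le(R_u^2+R_u'^2)/2$, Lemma A.1(b) gives, for a large numerical $\beta$,
$$\mathbb E[Y^2e^{Y/\beta}]\le\big(\mathbb E[R_u^2e^{R_u^2/(2\beta)}]\big)^2\le C(y_+^2+1/u).$$
Lemma E.1(b) then applies.

Suppose $y>1$. By Lemma A.1(c), $\eta=R_u-q_u$ and $\eta'=R_u'-q_u$ are independent, centered and $C$-sub-Gaussian. Hence $\mathbb Ee^{2\theta\eta\eta'}\le\mathbb Ee^{C\theta^2\eta^2}\le e^{C\theta^2}$ for $|\theta|\le c$. As $Y-\mathbb EY=q_u(\eta+\eta')+\eta\eta'$, Cauchy–Schwarz gives $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{C\theta^2(q_u^2+1)}\le e^{C\theta^2y^2}$ for these $\theta$.

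Finally, $\mathbb P(Y>0)\le C(y_+^2+1/u)$, by Lemma A.1(b) if $y\le1$ and trivially otherwise. Lemma E.1(c) gives the bound on $K_u$. ∎

**Lemma A.3.** $m\,\mathbb ED_u=f(u)-f(2u)$, and $D_u$ is $(C/u^2,C/u)$-concentrated.

*Proof.* Condition on the picked task, whose steps have mean $y$. The two brackets in $D_u$ are independent. By Lemma A.1(a), their means are $2(q_u-q_{2u})$ and $2(q_u+q_{2u})$. The conditional mean of $D_u$ is thus $q_u^2-q_{2u}^2$, which proves the identity.

Let $\zeta=\max_k|A_k-y|$. The first bracket vanishes unless $A_1A_2<0$. In that case it equals $|A_1|\wedge|A_2|$, and $|y|\le\zeta$, so every $|A_k|\le2\zeta$. Thus $0\le D_u\le4\zeta^2$. Since $\mathbb P(u\zeta^2>z)\le8e^{-z/22}$, Lemma E.1(b) applies. ∎

**Lemma A.4.** Let $c_0$ be a large enough numerical constant, and let $\lambda\ge1$. Algorithm 1 always uses at most $Cm\log(2\tau)$ steps. With $s=F+\lambda$, with probability at least $1-Ce^{-\lambda}$,
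$$\tau\le C(1\vee m/s),\qquad|\hat F-F|\le C\sqrt{\lambda s}.$$

*Proof.* Throughout, $u$ ranges over powers of two. Note that $m/t\le2\lambda$.

*Cost.* The walks use $2m$ steps at $u=1$. For $u<\tau$, doubling their length uses $2uK_u\le2c_0m$ steps. The correction uses $\sum_{\tau\le u<t}4un_u\le\sum_{\tau\le u<t}(4m\sqrt{\tau/u}+4u)\le Cm$ steps.

*The walks do not stop too early.* Apply Lemma A.2 with $z=m/u$ to every $u$ with $m/u\ge s$. The failure probabilities sum to at most $4\sum_{k\ge0}e^{-2^k\lambda}\le8e^{-\lambda}$. Outside this event, (2) gives $V_u+K_u\le c_0m/u$ for all these $u$; this is how $c_0$ is chosen. Then $m/\tau<s$ or $\tau=t$. In both cases $m/\tau\le2s$.

*The walks do not stop too late.* Let $C_1$ be a large constant. If $F\le C_1\lambda$, then $\tau\le t\le C(1\vee m/s)$. Otherwise, let $u^*\ge1$ be the smallest power of two with $m/u^*\le F/C_1$. By Lemma A.2 with $z=\lambda$, with probability at least $1-4e^{-\lambda}$ we have $V_{u^*}\ge F/2>c_0m/u^*$. Then $\tau\le u^*\le C(1\vee m/s)$.

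*Accuracy.* On these events, $\tau$ belongs to a deterministic set whose size is bounded by a constant, and whose elements satisfy $m/u\le2s$. Apply Lemma A.2 with $z=\lambda$ to each of them. This yields $|V_\tau-f(\tau)|\le C\sqrt{\lambda s}$, outside an event of probability $Ce^{-\lambda}$.

Now condition on the walks. By Lemma A.3, the correction $m\sum_u\bar D_u$ has mean $f(\tau)-f(t)$. It is zero if $\tau=t$. Otherwise $t\le m/\lambda$, and it is $(v,\beta)$-concentrated with
$$v=\sum_u\frac{Cm^2}{u^2n_u}\le\sum_{u\ge\tau}\frac{Cm}{\sqrt{u\tau}}\le\frac{Cm}\tau,\qquad\beta=\max_u\frac{Cm}{un_u}\le C\sqrt{\frac m{\lambda\tau}}.$$
With probability at least $1-2e^{-\lambda}$, it is therefore within $C\sqrt{\lambda m/\tau}\le C\sqrt{\lambda s}$ of its mean. Hence $|\hat F-f(t)|\le C\sqrt{\lambda s}$. Finally, $|f(t)-F|\le22\lambda$ by (2). ∎

### Part 3

**Proof of Proposition 4.1.** We have $B\le mb\le2B$. Let $F_0=mb\|x_+\|^2/d$. If $m=d$, then $F=F_0$. Otherwise $b=1$, and $F$ is a sum of independent $[0,1]$-valued variables with $\mathbb EF=F_0$. By Lemmas A.4 and E.1(c, d), with probability at least $1-Ce^{-\lambda}$, the conclusions of Lemma A.4 hold and
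$$\big|\sqrt F-\sqrt{F_0}\big|+\big|(\hat F_+)^{1/2}-\sqrt F\big|\le C\sqrt\lambda .$$
These constants do not depend on $c_1$ or $c_2$. The output is then within $C\sqrt{\lambda d/B}\le C\epsilon/\sqrt{c_2}$ of $\|x_+\|$. Choosing $c_1$ and $c_2$ large gives accuracy $\epsilon$ and failure probability at most $\delta$.

The number of queries is at most $CB\log(2\tau)$, and $m/\lambda\le C\min\{d/\epsilon^2,d/\lambda\}$. The deterministic bound follows from $\tau\le t$. On the event above, $F+\lambda\ge c(F_0+\lambda)\ge c\lambda(1+\|x_+\|^2/\epsilon^2)$. The bound on $\tau$ in Lemma A.4 then gives the refined estimate. ∎

**Proof of Theorem 4.2.** All calls to Algorithm 2 succeed with probability at least $1-\delta$. We work on this event. Let $r^*$ be the first $r$ with $\epsilon_r<|g(x)|$ or $\epsilon_r\le\epsilon$. The algorithm stops by round $r^*$, and its output has the stated properties.

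We have $g_\epsilon/2\le\epsilon_{r^*}\le g_\epsilon$, so $4^{r^*}\le4H_\epsilon$. Round $r^*-k$ therefore costs at most
$$C\,\Phi(4^{1-k}H_\epsilon,2^k\gamma_\epsilon,C\lambda)\le C4^{-k}(1+k)\,\Phi(H_\epsilon,\gamma_\epsilon,\lambda).$$
Summing over $k\ge0$ completes the proof. ∎

## B Full ranking

**`Noisy-search`$(i,\epsilon)$**, following [7]. Arrange the possible positions in the current list as the leaves of a balanced binary tree. Attach an infinite path below each leaf. Each node represents an interval of positions, delimited by at most two experts.

Start at the root and make $T=\lceil25\log(2n/\delta)\rceil$ moves. In each move, compare $i$ with the delimiters of the current node. If an answer places $i$ outside the interval, go to the parent. Otherwise go to a child; if there are two, choose by comparing $i$ with the expert that separates them. Each comparison is a fresh call to `Try-compare`$(1/30,\epsilon)$, with `null` resolved arbitrarily. Return any position represented by the final node.

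**Proof of Theorem 5.1.** Suppose that the list is correctly sorted when $i$ is to be inserted. Let $r_i$ be the first $r$ with $4^r>H_i$. Then $4^{r_i}\le4H_i$, and $\epsilon_{r_i}<|g(M_i-M_k)|$ for all $k\ne i$.

Consider the search in round $r_i$. Call a move good if its comparisons, at most three, are all correct. Given the past, this has probability at least $0.9$. By Azuma's inequality, at least $3T/4$ moves are good, except with probability $e^{-0.045T}\le\delta/(2n)$.

Let $v$ be the node $T$ edges below the correct leaf. A good move decreases the distance to $v$ by one, and any other move increases it by at most one. The final distance is thus at most $T+\lceil\log_2n\rceil-T/2\le T$. So the final node is the correct leaf or lies below it.

All verification calls for $i$ succeed, except with probability $\sum_{r\ge0}\delta/(4n(r+1)^2)\le\delta/(2n)$. Outside these two events, $i$ is inserted correctly by round $r_i$. By the deterministic bound of Proposition 4.1, round $r$ costs at most $C4^r\log(2+4^r\wedge d)\log(n(r+1)/\delta)$. Sum over $r\le r_i$ and take a union bound over $i$. ∎

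## C Best expert identification

**`Duel`$(h)$**, for $h\ge1$. Let $R=\lceil\log_4h\rceil$. For $r=0,\dots,R$, run `Try-compare`$(16^{r-R}/2,\epsilon_r)$. Return the first answer that is not `null`, or either expert if there is none.

**`Knockout`$(h)$.** In round $s=0,1,\dots$, pair the surviving experts uniformly at random, with one bye if their number is odd. Decide each match by `Duel`$(2^sh)$. Return the last survivor.

**Lemma C.1.** Let $G=\sum_{k\ne i^*}G_k$. `Knockout`$(h)$ uses at most $Cnh\log n\log(2d)$ queries, and returns $i^*$ with probability at least $1-32G/(nh)$.

*Proof.* `Duel`$(h)$ costs at most $C\log(2d)\sum_{r\le R}4^r(1+R-r)\le Ch\log(2d)$. Round $s$ has $\lceil n2^{-s}\rceil$ survivors and at most $n2^{-s}$ matches. There are $\lceil\log_2n\rceil$ rounds, which gives the cost.

Consider `Duel`$(h)$ between $i^*$ and $k$. Let $r_0$ be the first $r$ with $4^r>G_k$. If $r_0\le R$, then $i^*$ loses with probability at most $\sum_{r\le r_0}16^{r-R}/2\le(4G_k/h)^2$. If $r_0>R$, this last bound exceeds one.

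Given the past, $i^*$ meets $k$ in round $s$ with probability at most $2^{s+1}/n$. Also, $\sum_s2^s(1\wedge z^24^{-s})\le4z$ for all $z>0$. The probability that $i^*$ is eliminated is thus at most
$$\sum_{k\ne i^*}\sum_s\frac{2^{s+1}}n\Big(1\wedge\Big(\frac{4G_k}{2^sh}\Big)^2\Big)\le\frac{32G}{nh}.\qquad∎$$

**Proof of Theorem 5.2.** For the analysis, continue interrupted calls on fresh samples. Except with probability $\sum_{r\ge1}\delta/(4r^2)\le\delta/2$, every call to `Compare` that involves $i^*$ satisfies the conclusions of Theorem 4.2. No other expert can then be returned.

Let $r\ge1$ be the first index with $n2^r\ge C_2G$, where $C_2\ge128$ is a large constant. By Lemma C.1 and Hoeffding's inequality, the candidate in phase $r$ is $i^*$, except with probability $\delta/2$. Since $G_k\le n2^r$, its verification needs at most $CG\log(2d)\log(nr/\delta)$ queries. For $C_2$ large it is not interrupted, so the algorithm stops.

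As $n-1\le G\le nG^*$, we have $n2^r\le CG$ and $r\le C\log(eG^*)$. Summing the geometrically growing costs of the phases gives the result. ∎

## D Proofs of the lower bounds

### D.1 The information in one entry

Draw $h$ from a compactly supported law $\mu$. Observe i.i.d. $\mathcal N(h,1)$ variables with partial sums $S_s$, up to a bounded stopping time $\tau$ that may use independent randomness. Set
$$\ell_h(s)=e^{hS_s-h^2s/2},\qquad L_\mu=\int\ell_h(\tau)\,\mu(dh).$$
Thus $L_\mu$ is the density of the observations with respect to their law $\mathbb P_0$ under $h=0$.

Let $I(\mu,\mu')$ be the smallest $\kappa$ such that $\mathbb E_\mu\log(L_\mu/L_{\mu'})\le\kappa\,\mathbb E_\mu\tau$ for all such $\tau$. Write $\langle h\rangle$ for the point mass at $h$. Wald's identity gives $I(\langle h\rangle,\langle h'\rangle)=(h-h')^2/2$.

The next lemma bounds $I$ by a *weak* second moment. This can be smaller than the second moment by a logarithmic factor, which is where the logarithm in $\Phi$ comes from.

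**Lemma D.1.** Suppose that $\mu$ and $\mu'$ each give mass at least $1/2$ to $0$. Suppose also that $\mu\ll\mu'$ with $|d\mu/d\mu'-1|\le\eta$, and that $\mu'(|h|\ge z)\le w/z^2$ for all $z>0$. Then $I(\mu,\mu')\le C\eta^2w$.

*Proof.* Realize $S$ as a Brownian motion with drift $h$, observed at integer times. Let $Z=\sqrt\tau\vee\sup_{s\in[0,\tau]}|S_s|$. Doob's inequality gives $\mathbb E_0Z^2\le5\,\mathbb E_0\tau$.

Write $L=L_\mu$ and $L'=L_{\mu'}$. Then $L'\ge1/2$ and $|L-L'|\le\eta L'$. If $|h|Z<1$, then $|\ell_h(\tau)-1|\le2|h|Z$. Moreover, $\int|h|\,d\mu'\le\int_0^\infty(1\wedge wz^{-2})\,dz=2\sqrt w$. Since $L-L'=\int(\ell_h(\tau)-1)\,d(\mu-\mu')$, we obtain
$$|L-L'|\le\eta(U+W),\qquad U=4\sqrt w\,Z,\qquad W=\int_{|h|Z\ge1}(1+\ell_h(\tau))\,\mu'(dh).$$
Use $L'\ge1/2$ when $W\le U$, and $|L-L'|\le\eta L'$ when $W>U$. This gives
$$(L-L')^2/L'\le\eta^2(8U^2+2W).$$

Fix $h\ne0$, and let $\sigma$ be the first time at which $\sqrt s\vee|S_s|=1/|h|$. Then $\{|h|Z\ge1\}=\{\sigma\le\tau\}$ and $\ell_h(\sigma)\le e$. By optional stopping, $\mathbb E_0[\ell_h(\tau);\sigma\le\tau]\le e\,\mathbb P_0(\sigma\le\tau)$. Fubini's theorem yields
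$$\mathbb E_0W\le(1+e)\,\mathbb E_0\,\mu'(|h|Z\ge1)\le(1+e)\,w\,\mathbb E_0Z^2 .$$
Since $\log z\le z-1$ and $\mathbb E_0L=\mathbb E_0L'=1$,
$$\mathbb E_\mu\log(L/L')\le\mathbb E_0[(L-L')^2/L']\le C\eta^2w\,\mathbb E_0\tau .$$
Finally, $\mathbb E_0\tau\le2\,\mathbb E_\mu\tau$, because $\mu(\{0\})\ge1/2$. ∎

### D.2 Hard gap vectors

**Lemma D.2.** Let $d\ge2$, $\lambda\ge1$ and $\alpha,\gamma\in(0,1]$, with $\gamma^2\alpha^2H\ge3$. For a suitable numerical constant $C$, put
$$\Delta=\sqrt{d/H},\qquad\Gamma=\gamma^2\min\{\alpha^2H,d/\lambda\},\qquad\kappa=\frac C{H\log(2+\Gamma)}.$$

(a) There are product laws $\Pi^\pm=\bigotimes_j\mu_j^\pm$ on $[-\alpha,\alpha]^d$ with $I(\mu_j^\pm,\mu_j^\mp)\le\kappa$ for all $j$. Under $\Pi^\pm$, with probability at least $1-e^{-\lambda}$, we have $\pm g(x)\ge\Delta$ and $\gamma(x)\le\gamma$.

(b) If $\gamma=1$, there is a law $\mu$ on $[0,\alpha]$ with $I(\langle0\rangle,\mu)\le\kappa$ and $\mu^{\otimes d}(\|x\|\ge\Delta)\ge1-e^{-\lambda}$.

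*Proof.* Let $\bar h^2=\Gamma/(\gamma^2H)$, so that $\bar h\le\alpha$ and $\bar h\sqrt\lambda\le\Delta$. Suppose that $x$ has independent coordinates in $[-\bar h,\bar h]$. By Lemma E.1(c, d), there is a numerical constant $A\ge10$ such that, with probability at least $1-e^{-\lambda}$,
$$\big|\,\|x_\pm\|-(\mathbb E\|x_\pm\|^2)^{1/2}\big|\le A\Delta/10\quad\text{for both signs}.\tag{3}$$

*Case $\Gamma<4A^2$.* Use deterministic vectors that are constant and nonnegative on the first $\lceil d/2\rceil$ coordinates, and constant and nonpositive on the rest. For $\Pi^+$, take $\|x_+\|=\Delta/\gamma$ and $\|x_-\|=\Delta/\gamma-\Delta$. For $\Pi^-$, exchange these two values. The entries are bounded by $\sqrt{3/H}/\gamma\le\alpha$. The two vectors differ by at most $\sqrt{3/H}$ in each coordinate, which proves (a). For (b), take $\mu=\langle H^{-1/2}\rangle$.

*Case $\Gamma\ge4A^2$.* For $U$ uniform on $[0,1]$ and $0<w\le\bar h^2/2$, let $Y=(\bar h\wedge\sqrt{w/U})\,\mathbf 1\{U\le1/2\}$. Then
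$$\mathbb P(Y=0)=\tfrac12,\qquad\mathbb P(Y\ge z)\le\frac w{z^2},\qquad\mathbb EY^2=w\Big(1+\log\frac{\bar h^2}{2w}\Big).$$
As $w$ varies, $\mathbb EY^2$ covers $(0,\bar h^2/2]$. Choose $w$ so that $\mathbb EY^2=2A^2/(\gamma^2H)$. Since $w\le\mathbb EY^2$,
$$w\le\frac{\mathbb EY^2}{1+\log(\Gamma/(4A^2))}\le\frac C{\gamma^2H\log(2+\Gamma)}.$$

Let $\mu_j^\pm$ be the law of $Y$ times an independent sign with mean $\pm\gamma/2$. Lemma D.1 applies with $\eta=2\gamma$ and gives the bound on $I$.

Under $\Pi^+$, we have $(\mathbb E\|x_\pm\|^2)^{1/2}=(A\Delta/\gamma)\sqrt{1\pm\gamma/2}$. The difference of these two numbers lies in $[0.5A\Delta,0.52A\Delta]$. On the event (3), therefore, $0.3A\Delta\le g(x)\le0.72A\Delta$ and $\|x_+\|\ge0.9A\Delta/\gamma$. Thus $g(x)\ge\Delta$ and $\gamma(x)\le\gamma$. The case of $\Pi^-$ is symmetric.

For (b), let $\mu$ be the law of $Y$, and use (3) and Lemma D.1 with $\eta=1$. ∎

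### D.3 Proof of Theorems 6.1(i) and 6.2

Take $n=2$ for the first theorem and $\gamma=1$ for the second. Let $p=\lfloor n/2\rfloor$, $\alpha=1/(4n)$ and $\lambda=\log(n/\delta)$. In both cases $\gamma^2\alpha^2H\ge3$.

**The prior.** Draw $\omega$ uniformly from $\{+,-\}^p$, then independent vectors $x^{(i)}\sim\Pi^{\omega_i}$. Set $M_{2i,j}=i/n$ and $M_{2i-1,j}=i/n+x_j^{(i)}$. If $n$ is odd, let the last row be zero.

All entries lie in $[0,1]$. Two rows that do not form one of these pairs are ordered, with a gap of at least $1/(2n)$ on every task. Their complexity is at most $4n^2\le H$. With probability at least $1-pe^{-\lambda}\ge1-\delta$, the instance therefore belongs to the class under consideration, and its ranking determines $\omega$.

Suppose that a $\delta$-accurate algorithm satisfies $\mathbb P(N>T)\le1/4$ on the whole class. Truncate it after $\lfloor T\rfloor$ queries.

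**The information collected.** Let $L_i^\pm=\prod_jL_{\mu_j^\pm}$, where the $j$-th factor is evaluated on the samples of entry $(2i-1,j)$. The likelihood of the transcript given $\omega$ is proportional to $\prod_iL_i^{\omega_i}$. So the $\omega_i$ are independent given the transcript. Let $e_i\le1/2$ be the smaller of the two posterior probabilities of $\omega_i$. The posterior mean of $\log(L_i^{\omega_i}/L_i^{-\omega_i})$ is $\psi(e_i)$, where
$$\psi(z)=(1-2z)\log\frac{1-z}z .$$

Fix an entry, and condition on $\omega$, on the algorithm's randomness, and on the complete sample sequences of all other entries. Because $\Pi^\pm$ are product laws, the mean of this entry keeps its prior law given $\omega$. Its number of queries is then a bounded stopping time for its own samples. Applying the bound on $I$ to each entry and summing gives
$$\mathbb E\sum_i\psi(e_i)\le\kappa T.\tag{4}$$

**The information needed.** Let $\hat\omega$ be the signs read from the output. Under the prior, $\mathbb P(N\le T)\ge\frac34(1-\delta)>0.7$ and $\mathbb P(N\le T,\hat\omega\ne\omega)\le2\delta$. Given the transcript, any guess of $\omega$ is wrong with probability at least $1-\exp(-\sum_ie_i)$. By Markov's inequality, with probability at least $0.7-0.2=1/2$, this quantity is at most $10\delta$. In that case $\sum_ie_i\le11\delta$.

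The function $\psi$ is nonnegative, decreasing and convex on $(0,1/2]$. Since $p\ge n/3$ and $n/\delta\ge200$,
$$\mathbb E\sum_i\psi(e_i)\ge\frac p2\,\psi\Big(\frac{11\delta}p\Big)\ge c\,n\log\frac n\delta .$$
Together with (4), this gives $T\ge c\,nH\lambda\log(2+\Gamma)$. For $n=2$, the right side has the order of $\Phi(H,\gamma,\log(1/\delta))$. For $\gamma=1$ and $H\ge48n^2d$, we have $\Gamma=d/\lambda$. Both statements follow. ∎

### D.4 Proof of Theorem 6.1(ii)

Take $\mu$ from Lemma D.2(b), with $\alpha=1/8$ and $\lambda=\log(1/\delta)$. Let $M_{2j}=1/2$ and $M_1=M_2+x$. Suppose that a $\delta$-accurate algorithm has $\mathbb P(N>T)\le\delta$ on all of $\mathbb D_H^{\rm mon}$, and truncate it after $\lfloor T\rfloor$ queries.

Let $P^0$ be the law of the transcript for $x=0$, and let $P^\pm$ be its law for $\pm x\sim\mu^{\otimes d}$. The entrywise argument used for (4) gives $\mathrm{KL}(P^0,P^\pm)\le\kappa T$.

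Let $E^+$ and $E^-$ be the events that the algorithm returns expert $1$ and expert $2$, respectively, within $T$ queries. They are disjoint, so $P^0(E^\omega)\le1/2$ for some sign $\omega$. On the other hand, $P^\omega(E^\omega)\ge1-3\delta$. By the data processing inequality,
$$\kappa T\ge\tfrac12\log\frac1{3\delta}-\log2\ge c\log\frac1\delta .$$
Hence $T\ge c\,\Phi(H,1,\log(1/\delta))$. ∎

## E Technical results

We call $Y$ *$(v,\beta)$-concentrated* if $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{v\theta^2}$ for all $|\theta|\le1/\beta$. For $k>0$, the variable $kY$ is then $(k^2v,k\beta)$-concentrated. A sum of independent $(v_i,\beta_i)$-concentrated variables is $(\sum_iv_i,\max_i\beta_i)$-concentrated. The following facts are standard.

**Lemma E.1.** Let $z>0$.

(a) If $Y$ is $(v,\beta)$-concentrated, then $|Y-\mathbb EY|\le2\sqrt{vz}+\beta z$ with probability at least $1-2e^{-z}$.

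(b) If $Y\ge0$ and $\mathbb E[Y^2e^{Y/\beta}]\le v$, then $Y$ is $(v,\beta)$-concentrated.

(c) If $W$ is a sum of independent $[0,1]$-valued variables, then $|W-\mathbb EW|\le4\sqrt{z\,\mathbb EW}+z$ with probability at least $1-2e^{-z}$.

(d) If $s,s'\ge0$, $K\ge1$ and $|s'-s|\le K(\sqrt{sz}+z)$, then $|\sqrt{s'}-\sqrt s|\le2K\sqrt z$.

*Proof.* For (a), use Chernoff's bound with $|\theta|=\sqrt{z/v}\wedge\beta^{-1}$. For (b), take expectations in $e^{\theta Y}\le1+\theta Y+\theta^2Y^2e^{|\theta|Y}$. For (c), apply (b) to each term $Y$ with $\beta=1$ and $v=e\,\mathbb EY$, then apply (a). For (d), bound $|\sqrt{s'}-\sqrt s|$ by $|s'-s|/\sqrt s$ if $s\ge z$, and by $|s'-s|^{1/2}$ otherwise. ∎
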